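# Particle Overfitting in Voronoi Progressive Widening: Sharp Width Requirements for Continuous Action POMDPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how many particles Voronoi Optimistic Weighted Sparse Sampling (VOWSS) needs. Its published analysis allows the number of particles $C_s$ to be logarithmic in the number of sampled actions $C_a$. We construct a single POMDP, with a scalar action, on which VOWSS overestimates the value by order $\min\{1,\sqrt{C_a/C_s}\}$ for all large widths. A matching upper bound shows that VOWSS converges in the worst case exactly when $C_a=o(C_s)$. With $m$-dimensional actions and the best choice of $C_a$, accuracy $\epsilon$ takes $\tilde\Theta(\epsilon^{-m-2})$ particles, whereas uniform action sampling takes $\tilde\Theta(\epsilon^{-2})$. Up to a logarithm, the overfitting bound extends to every black-box action search that converges geometrically on quadratics.

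## I. Introduction

A partially observable Markov decision process (POMDP) models an agent that acts repeatedly while seeing its state only through noisy measurements. On continuous spaces, online solvers commonly make two approximations. Each belief is replaced by $C_s$ weighted particles, and the action space is replaced by $C_a$ samples. Progressive widening (PW) [4] draws these actions uniformly.

Lim, Tomlin and Sunberg [1] proposed Voronoi Progressive Widening, which draws them by Voronoi optimistic optimization (VOO) [2]. Its theoretical basis is VOWSS, a combination of VOO with the weighted sparse sampling algorithm POWSS [3]. Their Theorem 1 bounds the expected value error by an optimization term $\eta_{C_a}$ plus a sampling term $\alpha_{C_s}$. For horizon $D$, their Appendix A.2 controls the sampling term by the width rule

$$3C_a(3C_aC_s)^D\exp(-C_s t_{\max}^2)\le p, \tag{1}$$

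where $p$ and $t_{\max}$ are set by the target accuracy. For any fixed accuracy, (1) eventually holds if $\log C_a=o(C_s)$.

Rule (1) is a union bound that treats the actions as independent of the particles. However, VOO chooses each action by comparing earlier actions on those same particles. We show that this dependence makes the true requirement exponentially stronger.

Our first contribution is a pair of lower bounds. One is a fixed POMDP on which VOWSS does not converge along $C_a=C_s\to\infty$, although (1) holds. The other shows that replacing VOO by another fast optimizer does not help. Our second contribution is a matching guarantee for every finite horizon and action dimension. Table I summarizes the results.

**Table I. Worst-case requirements for actions in $[0,1]^m$. Tildes hide a factor of $\log(1/\epsilon)$.**

| Action search | Convergence as $C_a,C_s\to\infty$ | Particles for value error $\epsilon$ |
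|---|---|---|
| Uniform sampling | if $\log C_a=o(C_s)$ | $\tilde\Theta(\epsilon^{-2})$ |
| VOO, $0<\omega<1$ | if and only if $C_a=o(C_s)$ | $\tilde\Theta(\epsilon^{-m-2})$ |

Sections II and III give definitions and earlier work. Section IV presents the lower bounds, and Section V gives the upper bound and its consequences. All proofs are in the Appendix.

## II. Preliminaries

*1) POMDP formulation.* The action space is $A=[0,1]^m$ with the Euclidean metric. The horizon is $D$, the discount is $\gamma\in(0,1)$, and observations have density $\mathcal Z(o\mid a,s')$. We write $V_d^\star,Q_d^\star$ for the optimal values at depth $d$, assumed measurable, and omit $d$ at the root. A POMDP is *admissible* if it meets three of the conditions in [1].

- **(A1)** The reward is Borel and $|R|\le R_{\max}$. Put $V_{\max}=R_{\max}/(1-\gamma)$.
- **(A2)** Fix any history of fewer than $D$ actions and observations, and simulate states under its actions. The likelihood $\prod_t\mathcal Z(o_t\mid a_t,s_t)$, divided by its mean, is almost surely at most $d_\infty$.
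- **(A3)** At each reachable belief $b$, some maximizer $a^\star$ satisfies $Q_d^\star(b,a^\star)-Q_d^\star(b,a)\le L|a-a^\star|$ for all $a$.

*2) VOO.* The first action $a_1$ is a *global* draw, meaning uniform on $A$. The *incumbent* $x_t$ is the earliest of $a_1,\dots,a_t$ with the largest estimate. With probability $\omega$, the action $a_{t+1}$ is a global draw. Otherwise it is uniform on the Voronoi cell of $x_t$ among $a_1,\dots,a_t$. Thus $\omega=1$ gives uniform sampling.

*3) VOWSS.* The root holds $C_s$ equally weighted independent draws from the initial belief. At a node with particles $(s_j,w_j)$, VOO proposes $C_a$ actions. To evaluate an action $a$, the algorithm simulates $(s_j',o_j,r_j)$ from each $s_j$. Child $j$ receives the particles $(s_i',\,w_i\mathcal Z(o_j\mid a,s_i'))_i$. The estimates are

$$\hat Q_d(a)=\frac{\sum_j w_j\big(r_j+\gamma\hat V_{d+1}(\text{child }j)\big)}{\sum_j w_j},\qquad \hat V_d=\max_{i\le C_a}\hat Q_d(a_i),\qquad \hat V_D=0 .$$

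The root returns $\hat V$ and its final incumbent $\hat a$. The *value error* is $\mathbb E|\hat V-V^\star|$, and the *regret* is $\mathbb E[V^\star-Q^\star(\hat a)]$. When $D=1$, VOWSS is VOO applied to $\hat Q(a)=C_s^{-1}\sum_jR(s_j,a)$.

## III. Additional Related Work

The guarantees for POWSS [3] and for general particle belief approximations [5] assume finitely many actions, and our examples do not affect them. Recent analyses of continuous POMDP planners [6], [7] cite [1] for the continuous action case. The planner in [7] avoids VOO by sampling actions from a reference policy.

The closest ideas come from adaptive data analysis. Dwork et al. [8] and Blum and Hardt [9] bound overfitting by counting possible transcripts, and our upper bound applies their method to the belief tree. The boosting attack of [9] produces bias $\sqrt{k/n}$ from $k$ queries to $n$ data points. That attack uses a deliberately designed analyst who submits $n$-dimensional vectors. In Theorem 1 the analyst is prescribed, it moves one real number, and the problem is the same for all sample sizes.

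Zrnic and Hardt [10] identify classes of natural analysts that overfit much less. Gradient descent, on the other hand, can overfit high-dimensional convex problems [11], [12]. Theorem 2 borrows the idea of encoding the sample in the iterate and letting the objective decode it, which appears in [12].

## IV. Particle Overfitting

### A. A Fair Bet That VOWSS Expects to Win

For a base-5 word $v$, let $I_v\subseteq[0,1]$ be the closed interval of numbers whose expansion begins with $v$. For each word $v$ over $\{0,2,3,4\}$, let the *gap* $\Gamma_v$ be the interior of $I_{v1}$. The gaps are disjoint. Their complement in $[0,1]$ is a Cantor set $\mathcal C$ of measure zero.

The state $s$ is uniform on $[0,1]$ and encodes the following independent variables:

- a slope $u$, uniform on $[-1,1]$;
- a fair sign $\zeta_\emptyset$;
- for each word $v$ ending in 3, a sign $\zeta_v$ with $\mathbb P(\zeta_v=-1)=1/(2|v|)$.

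Set $\zeta_v=1$ for all other words. Let $\chi_v$ be the product of $\zeta$ over all prefixes of $v$, including $\emptyset$ and $v$. The one-step reward is

$$R(s,a)=\tfrac12(\chi_v+ua)\quad\text{for }a\in\Gamma_v,\qquad R(s,a)=0\quad\text{for }a\in\mathcal C. \tag{2}$$

Every action has mean reward zero. Hence $Q^\star\equiv0$, and the POMDP is admissible with $R_{\max}=d_\infty=1$.

**Theorem 1 (VOWSS Overfitting).** *For every $\omega\in[0,1)$ there are $c>0$ and $N_0$ such that, on the POMDP (2),*

$$\mathbb E\hat V-V^\star\ \ge\ c\min\Big\{1,\sqrt{C_a/C_s}\Big\}\qquad\text{for all }C_a,C_s\ge N_0 .$$

The remaining VOO conditions in [1] concern symmetry near the optimum, which holds here, and the geometry of Voronoi cells. They serve only to bound the regret of VOO on exact values, which is zero here. Thus it is the sampling inequality in Lemma 1 of [1] that fails for widths chosen by (1).

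On each gap the empirical reward is linear, so VOO climbs toward an endpoint. Just beyond that endpoint, at every smaller scale, is a gap whose word has one extra digit 3. If that word has length $k$, entering its gap flips the signs of about $C_s/(2k)$ particles. This changes the estimate by order $1/\sqrt{kC_s}$. VOO keeps favorable changes, and their sum over $k\lesssim C_a$ has order $\sqrt{C_a/C_s}$.

The difficulty is that rejected actions could block the way. Let $\delta(y)=\operatorname{dist}(y,\mathcal C)$. The *bracket* $J_t=(l_t,r_t)$ runs between the nearest sampled actions on either side of $x_t$, with 0 or 1 used when there is none. The sampled actions among $l_t,x_t,r_t$ are the *bracket points*.

**Lemma 1 (Bracket Regularity).** *There are $\kappa,C_1,t_0>0$, depending only on $\omega<1$, such that for every $t\ge t_0$ the following hold together with probability at least $0.8$:*

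*(i) $\delta(y)\ge\kappa|J_t|$ for every bracket point $y$;*

*(ii) $|J_t|\ge e^{-C_1t}$.*

### B. Other Action Searches

An *action search* is any randomized rule that adaptively evaluates a function at $C_a$ points of $A$, sees only the values, and reports the largest as $\hat V$. Define

$$c_z=(z,\tfrac12,\dots,\tfrac12),\qquad f_z(a)=\frac{|c_z|^2-|a-c_z|^2}{4m}.$$

A search has *resolution* $\rho$ if, on each $f_z$ with $z\in[\frac14,\frac34]$, it evaluates a point within $\rho$ of $c_z$ with probability at least $0.9$.

**Theorem 2 (Resolution Forces Overfitting).** *Let $K$ be an integer with $320\le K\le C_s$. Suppose an action search has resolution $\rho$, where*

$$1/\rho\ \ge\ 320\,C_aC_s\,(17C_s/K)^K. \tag{3}$$

*Then there is a one-step admissible POMDP, with $L=R_{\max}=1$ and $Q^\star=f_z$ for some $z$, on which the search applied to $\hat Q$ satisfies*

$$\mathbb P\Big(\hat V\ge V^\star+\tfrac1{16}\sqrt{K/C_s}\Big)\ge\tfrac12 .$$

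If $\rho\le e^{-cC_a}$ and $\log C_s\ll C_a\le C_s$, then (3) permits $K$ of order $C_a/\log(2C_s/C_a)$. VOO has such a resolution in every dimension. Geometric convergence is proved in [2] under assumptions on the cells, and we include a short proof for $f_z$ without them.

**Lemma 2 (VOO Resolution).** *For $\omega<1$ and all large $C_a$, VOO has resolution $e^{-cC_a}$, where $c=c(m,\omega)>0$.*

## V. Convergence Analysis

### A. Convergence Guarantee

**Theorem 3 (Corrected VOWSS Inequality).** *Let $\omega>0$ and $C_s\ge2$. On every admissible POMDP, the value error and the regret of VOWSS are each at most*

$$DL\sqrt m\,(\omega C_a)^{-1/m}+C\,D^{3/2}d_\infty V_{\max}\sqrt{\frac{C_a+\log C_s}{C_s}},$$

*where $C$ is an absolute constant. For $\omega=1$, the $C_a$ under the square root may be replaced by $\log C_a$.*

By Theorem 1, the second term has the correct order in the widths throughout $\log C_s\le C_a\le C_s$. The proof uses the fact that each evaluation influences later actions through a single comparison. This gives the following intermediate bound, in which $\bar w_j$ denotes the normalized weights.

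**Lemma 3 (Adaptive Concentration).** *Put $\Lambda=\log\big(3DC_s(2^{C_a}C_s)^D\big)$ and $\alpha=8d_\infty V_{\max}\sqrt{\Lambda/C_s}$. With probability at least $1-1/C_s$, every node, with exact belief $b$, and every action $a$ sampled there satisfy*

$$\Big|\sum_j\bar w_j\big(r_j+\gamma V_{d+1}^\star(bao_j)\big)-Q_d^\star(b,a)\Big|\le\alpha .$$

*For $\omega=1$, one may replace $2^{C_a}$ by $2C_a$.*

### B. Width Requirements

Fix $m,D,\gamma$ and $d_\infty\ge1$. Let $\mathcal P_m$ be the class of admissible POMDPs with these parameters, horizon at most $D$, and $L=R_{\max}=1$. Constants below may depend on these parameters and on $\omega$.

**Corollary 1 (Convergence Threshold).** *Let $0<\omega<1$ and $C_a,C_s\to\infty$. The worst-case value error over $\mathcal P_m$ tends to zero if and only if $C_a/C_s\to0$. For $m=1$, the single POMDP (2) witnesses every failure.*

**Corollary 2 (Particle Complexity).** *Let $n(\epsilon)$ be the least $C_s$ for which some $C_a$ gives value error at most $\epsilon$ throughout $\mathcal P_m$. For $0<\omega<1$ and small $\epsilon$,*

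$$\frac{c\,\epsilon^{-m-2}}{\log(1/\epsilon)}\le n(\epsilon)\le C\epsilon^{-m-2},$$

*and the logarithm can be dropped when $m=1$. For $\omega=1$, we have $c\epsilon^{-2}\le n(\epsilon)\le C\epsilon^{-2}\log(1/\epsilon)$.*

The bias also changes the decision.

**Corollary 3 (Persistent Regret).** *There is a two-step admissible POMDP with $m=1$ and root values $Q^\star(a)=-(a-\frac12)^2$ with the following property. If $0<\omega<1$, $C_s\to\infty$, $\liminf C_a/C_s>0$ and $\log C_a=o(C_s)$, then the regret of VOWSS stays bounded away from zero.*

Along the same widths, Theorem 3 shows that uniform sampling has vanishing regret.

## VI. Conclusion

The qualitative conclusion of [1], that VOWSS can be made arbitrarily accurate, is correct. Its width rule must be replaced by $C_a=o(C_s)$. In the worst case, this makes the particle count exponential in the action dimension.

Our overfitting examples have rewards that are discontinuous in the action, as [1] permits. A fixed one-step counterexample needs this, because bounded rewards that are continuous in the action obey a uniform law of large numbers. The results do not apply to the practical solver VOMCPOW, whose particle sets grow during the search. Removing the logarithm from Corollary 2 for $m\ge2$ remains open.

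## Appendix: Mathematical Proofs

Throughout, $n=C_s$ and $T=C_a$. In Sections A and B, the constants $c,C$ depend only on $\omega$ and may change from line to line.

### A. Proof of Lemma 1

Let $X_v$ and $\bar u$ be the particle averages of $\chi_v$ and $u$. On the POMDP (2), VOO maximizes

$$f(a)=2\hat Q(a)=X_v+\bar ua,\qquad a\in\Gamma_v .$$

Almost surely $\bar u\ne0$, and the actions are distinct and avoid $\mathcal C$. In this section we condition on the particles.

We use two elementary facts. First, the cell of $x_t$ lies in $\overline{J_t}$ and contains the nearer half of each of the two *sides* $(l_t,x_t)$ and $(x_t,r_t)$. Second, no sampled action lies between $x_t$ and the uphill endpoint of its gap, since it would beat $x_t$. In particular, $|J_t|\ge\delta(x_t)$.

*Step 1: Distance to the Cantor set.* Put $\beta=1/10$. We claim that if $Y$ takes values in an interval $H\subseteq[0,1]$ and has density at most $2/|H|$, then

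$$\mathbb E\big(|H|/\delta(Y)\big)^\beta\le C. \tag{4}$$

Choose $k$ with $5^{-k-1}<|H|\le5^{-k}$. For each $j\ge0$, the part of $\mathcal C$ within $5^{-k}$ of $H$ is covered by $5\cdot4^j$ intervals of length $5^{-k-j}$. Hence $\{y\in H:\delta(y)\le5^{-k-j}\}$ has measure at most $15\cdot4^j5^{-k-j}$, and

$$\mathbb P\big(|H|/\delta(Y)\ge5^j\big)\le150\,(4/5)^j .$$

Since $5^\beta<5/4$, (4) follows.

*Step 2: A crude bound.* Delete from $(0,1)$ all of $a_1,\dots,a_{t-1}$ except the incumbent $x_{t-1}$. Let $H_t$ be the component containing $a_t$, with $H_1=(0,1)$. Given the past and $H_t$, the action $a_t$ has density at most $2/|H_t|$. By (4), the variable $B_t=(|H_t|/\delta(a_t))^\beta$ has conditional mean at most $C$.

Call step $t$ a *jump* if $a_t\notin J_{t-1}$ and $a_t$ becomes the incumbent. We show by induction that

$$|J_t|\le|H_j|\quad\text{whenever }a_j\text{ is a bracket point at time }t. \tag{5}$$

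This holds for $t=1$. Without a jump, $J_t\subseteq J_{t-1}$, and the only possible new bracket point is $a_t$, in which case $H_t=J_{t-1}$. With a jump, $J_t=H_t$ contains no earlier action. If $a_j$ is an endpoint of $J_t$, then $J_t$ meets $H_j$ and contains neither endpoint of $H_j$. So $J_t\subseteq H_j$, which proves (5).

Define

$$W_t=\sqrt{(x_t-l_t)^2+(r_t-x_t)^2},\qquad \Phi_t=\sum_{\text{bracket points }y}\big(W_t/\delta(y)\big)^\beta .$$

We have $W_t\le|J_t|\le\sqrt2\,W_t$. By (5), $\Phi_t\le\sum_{j\le t}B_j$, and so $\mathbb E\Phi_t\le Ct$.

*Step 3: Contraction between jumps.* If step $t+1$ is not a jump, then $W_{t+1}\le W_t$ and

$$\Phi_{t+1}\le(W_{t+1}/W_t)^\beta\,\Phi_t+B_{t+1}.$$

Let $\ell$ be the length of the longer side. With probability at least $(1-\omega)/8$, the action $a_{t+1}$ falls on that side at a distance between $\ell/4$ and $\ell/2$ from $x_t$. Whichever action wins the comparison, the new sides are two of the three resulting pieces. Thus $W_{t+1}^2\le W_t^2-\frac38\ell^2\le\frac{13}{16}W_t^2$. It follows that, for some $\lambda=\lambda(\omega)<1$,

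$$\mathbb E\big[\Phi_{t+1}\mathbf 1\{\text{no jump at }t+1\}\mid\text{past}\big]\le\lambda\Phi_t+C.$$

Iterating over the last $h=\lceil\sqrt t\rceil$ steps and using Step 2 gives

$$\mathbb E\big[\Phi_t\mathbf 1\{\text{no jump in }(t-h,t]\}\big]\le Ct\lambda^h+\frac{C}{1-\lambda},$$

which is bounded uniformly in $t$.

A jump at step $j$ is a global draw that beats all earlier global draws. The exploration coins and uniform points for steps $2,\dots,j$ are exchangeable, so this has probability at most $1/(j-1)$. A jump in $(t-h,t]$ therefore has probability at most $h/(t-h)$, which tends to zero. Markov's inequality now gives (i) with probability at least $0.9$, for small $\kappa$ and large $t$.

*Step 4: The bracket length.* Let $\delta_t=\min_{j\le t}\delta(a_j)$, so that $|J_t|\ge\delta_t$. Given the past and the exploration coin, $a_{t+1}$ is uniform on an interval of length at least $\delta_t/2$. By (4), $\mathbb E[\delta_{t+1}^{-\beta}\mid\text{past}]\le C\delta_t^{-\beta}$. Hence $\mathbb E\delta_t^{-\beta}\le C^t$. Markov's inequality gives (ii) with probability at least $0.9$ for large $C_1$. ∎

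### B. Proof of Theorem 1

Let $\mathcal F_t$ record $\bar u$, the actions $a_1,\dots,a_t$, and every particle's sign $\zeta_v$ for those $v$ such that $I_v$ contains one of these actions. The run up to time $t$ reads no other signs. Given $\mathcal F_t$, the other signs therefore keep their prior law.

Let $v$ be the word with $x_t\in\Gamma_v$. Let $\mathcal G_t\in\mathcal F_t$ be the event that both conclusions of Lemma 1 hold and that $X_v\le3\sqrt{(|v|+1)/n}$. By Hoeffding's inequality, the probability that this last bound fails for any word is at most $\sum_{j\ge0}4^je^{-9(j+1)/2}<0.02$. So $\mathbb P(\mathcal G_t)\ge3/4$ for $t\ge t_0$.

In Steps 1–3 we condition on $\mathcal F_t$ and assume $\mathcal G_t$. We treat $\bar u>0$. For $\bar u<0$, exchange left and right, and use the words $v04\cdots4$ in place of $v20\cdots0$.

*Step 1: An unread interval.* Let $p$ be the right endpoint of $\Gamma_v$. Note that $|I_{v2}|=|\Gamma_v|\ge\delta(x_t)\ge\kappa|J_t|$. If $r_t$ is a sampled action, then $r_t-p\ge\delta(r_t)$. Otherwise $r_t=1$ and $r_t-p\ge|I_{v2}|$. In both cases $r_t-p\ge\kappa|J_t|$.

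Choose $v'=v20\cdots0$ so that $\tau=|I_{v'}|$ satisfies

$$\kappa|J_t|/20<\tau\le\kappa|J_t|/4 .$$

Then $I_{v'}=[p,p+\tau]$ contains no sampled action, $r_t\ge p+4\tau$, and $\chi_{v'}=\chi_v$ for every particle. By Lemma 1(ii), the length $k=|v'3|$ is at most $Ct$.

*Step 2: VOO reaches it.* While the incumbent $x$ lies in $[x_t,p)$ and its bracket ends at $r_t$, its cell contains $[x,x+2\tau]$. Consider the event that the next actions proceed as follows.

- While $p-x>\tau$, the next action falls in $[x+\tau/2,x+\tau]$. It lies in $\Gamma_v$, so it becomes the incumbent.
- Once $p-x\le\tau$, the next action falls in $\Gamma_{v'3}$, which has length $\tau/25$.

All these cells lie in $\overline{J_t}$. Each move thus has conditional probability at least $(1-\omega)\tau/(25|J_t|)\ge(1-\omega)\kappa/500$. There are at most $M=\lceil40/\kappa\rceil+1$ moves, so the event has probability at least $c$. It depends only on $\mathcal F_t$ and VOO's new random draws. It is therefore conditionally independent of the signs $\zeta_{v'3}$.

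*Step 3: The estimate increases.* With superscripts indexing particles, put

$$\Delta=X_{v'3}-X_v=\frac1n\sum_{i=1}^n\chi_v^i\,(\zeta_{v'3}^i-1).$$

The summands are conditionally independent. The mean of $\Delta$ is $-X_v/k\ge-3/\sqrt{kn}$, and its variance is $\frac2{kn}(1-\frac1{2k})\ge\frac1{kn}$. Hence $\Delta\ge1/\sqrt{kn}$ whenever $\Delta$ exceeds its mean by four standard deviations.

Each centered summand has absolute value at most $2/n$. The Berry–Esseen theorem therefore bounds the error of the normal approximation by $C\sqrt{k/n}$. Since $k\le Ct$, there is $c_1>0$ such that $\mathbb P(\Delta\ge1/\sqrt{kn}\mid\mathcal F_t)\ge c$ whenever $t\le c_1n$.

The last action in Step 2 lies to the right of $x_t$. Its value is therefore at least $f(x_t)+\Delta$.

*Step 4: Summation.* The sequence $f(x_t)$ never decreases. Steps 1–3 thus give

$$\mathbb E\big[f(x_{t+M})-f(x_t)\big]\ge\frac{c}{\sqrt{tn}}\qquad\text{for }t_0\le t\le c_1n.$$

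Sum over $t=t_0,t_0+M,\dots$ up to $\min\{T-M,c_1n\}$, and use $\mathbb Ef(a_1)=0$. For large $T$ and $n$, this yields $2\,\mathbb E\hat V=\mathbb Ef(x_T)\ge c\sqrt{\min\{T,n\}/n}$. ∎

### C. Proofs of Theorem 2 and Lemma 2

*Step 1: Signed counts.* Let the state be uniform on $[0,1]$ and encode a uniform pair $(j,\sigma)\in\{1,\dots,K\}\times\{\pm1\}$. Let $N_j$ be the sum of the signs of the particles with index $j$.

We have $\mathbb EN_j^2=n/K$ and $\mathbb EN_j^4\le4(n/K)^2$. Hölder's inequality gives $\frac12\sqrt{nK}\le\mathbb E\|N\|_1\le\sqrt{nK}$. Changing one particle changes $\|N\|_1$ by at most 2, so its variance is at most $2n$ by the Efron–Stein inequality. By Chebyshev's inequality, with probability at least $1-32/K\ge0.9$,

$$\tfrac14\sqrt{nK}\le\|N\|_1\le2\sqrt{nK}. \tag{6}$$

The set $\mathcal N=\{N'\in\mathbb Z^K:\|N'\|_1\le2\sqrt{nK}\}$ has size at most $\big(2e(1+2\sqrt{n/K})\big)^K\le(17n/K)^K$.

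*Step 2: The reward.* Take parameters $z\in[\frac38,\frac58]$ and $\theta\in[0,\frac18]^K$, and put $z(N')=z+\langle\theta,N'\rangle/n$. For $N'\in\mathcal N$, let $B(N')$ be the closed ball of radius $\rho$ around $c_{z(N')}$. Set $\nu(a)=N'$ if $B(N')$ is the only such ball containing $a$, and set $\nu(a)=0$ otherwise. Define

$$R(s,a)=f_{z+\sigma\theta_j}(a)+\tfrac12\,\sigma\operatorname{sign}\nu_j(a),\qquad\operatorname{sign}0=0 .$$

Then $|R|\le1$. Since $f_z$ is affine in $z$, we have $Q^\star=f_z$, which satisfies (A3) with $L=1$, and

$$\hat Q(a)=f_{z(N)}(a)+\frac1{2n}\sum_jN_j\operatorname{sign}\nu_j(a).$$

*Step 3: Only the correct ball is visited.* Draw $z$ and $\theta$ independently and uniformly. Consider the *reference run* of the search on $f_{z(N)}$, using the same internal randomness as the run on $\hat Q$.

Given $(\theta,N)$, the number $z(N)$ is uniform on a subinterval of $[\frac14,\frac34]$ of length $\frac14$. So the law of $(\theta,N,z(N))$ is at most twice the law under which $z(N)$ is uniform on $[\frac14,\frac34]$ and independent of $(\theta,N)$.

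Under the latter law, condition on $N$, $z(N)$ and the reference run. The vector $\theta$ remains uniform. For $N'\ne N$, the number

$$z(N')=z(N)+\langle\theta,N'-N\rangle/n$$

has density at most $8n$. Each query therefore lies in $B(N')$ with probability at most $16n\rho$. Under the original law, the reference run enters some $B(N')$ with $N'\ne N$ with probability at most $32Tn|\mathcal N|\rho$. By (3), this is at most $0.1$.

*Step 4: The reported value.* The reference run comes within $\rho$ of $c_{z(N)}$ with probability at least $0.9$. Also $\mathbb E(z(N)-z)^2\le1/(64n)$, so $|z(N)-z|\le n^{-1/2}$ with probability at least $63/64$.

With probability more than $1/2$, these two events and (6) hold, and no wrong ball is entered. The run on $\hat Q$ then makes the same queries as the reference run up to and including its first query $a\in B(N)$. At that query,

$$\hat Q(a)=f_{z(N)}(a)+\frac{\|N\|_1}{2n}\ge V^\star-\frac1{\sqrt n}+\frac18\sqrt{\frac Kn}\ge V^\star+\frac1{16}\sqrt{\frac Kn}.$$

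By averaging, some fixed $(z,\theta)$ achieves this with probability at least $1/2$. ∎

*Proof of Lemma 2.* Call an action $y$ *isolated* if its distance from every earlier action is at least $|y-c_z|/2$. The incumbent $x$ is the sampled action nearest to $c_z$, so its cell is a convex set containing $c_z$. Put $r=|x-c_z|$.

The nearest earlier action to a draw $y$ from this cell is $x$. So $y$ is isolated unless $r/2<|y-c_z|<2r$. Contracting the cell toward $c_z$ by a factor of 4 shows that

$$\mathbb P(|y-c_z|\le r/2)\ge4^{-m}\,\mathbb P(|y-c_z|\le2r).$$

Each step after the first is therefore isolated with conditional probability at least $q=(1-\omega)4^{-m}$. For large $T$, at least $qT/2$ actions are isolated with probability at least $0.9$.

Isolated actions in a shell $t\le|y-c_z|\le2t$ are $t/2$-separated, so a volume comparison allows at most $9^m$ of them. At most $9^m\lceil\log_2(\sqrt m/\rho)\rceil$ isolated actions thus lie farther than $\rho$ from $c_z$. This is less than $qT/2$ when $\rho=e^{-cT}$, $c$ is small and $T$ is large. ∎

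### D. Proofs of Lemma 3 and Theorem 3

Address each node by the action indices and child indices leading to it. Give each address an independent VOO seed, and give each address, action index and particle an independent simulator seed. A child whose weights all vanish almost surely has weight zero in its parent, so such nodes can be ignored.

*Step 1: Counting transcripts.* The $i$-th action at a node is determined by its VOO seed and a binary string of length $i-1$, which records the earlier actions that became incumbents. Call

$$(\sigma_0,j_0,\dots,\sigma_{d-1},j_{d-1},\sigma_d),\qquad 0\le d<D,$$

a *label*, where each $\sigma_e$ is such a string and each $j_e$ is a child index. There are at most $D(2^Tn)^D$ labels.

Each label defines a branch, obtained by using its strings in place of the actual comparisons. Every action in the real tree ends the branch of some label. For $\omega=1$ only the lengths of the strings matter, so $2^T$ can be replaced by $2T$.

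*Step 2: Concentration for one label.* Fix a label and condition on the VOO seeds. The actions on its branch are now deterministic, so the simulated trajectories of the $n$ particles are independent and identically distributed. Condition further on the trajectories of particles $j_0,\dots,j_{d-1}$, including their observations. This fixes the history and its exact belief $b$.

Scale the weights $w_j$ as in (A2), so that $0\le w_j\le d_\infty$ almost surely. This bound also holds for the conditioned particles, by Fubini's theorem, because observations have densities. Let $a$ be the last action of the branch, and put

$$Y_j=r_j+\gamma V_{d+1}^\star(bao_j)-Q_d^\star(b,a),\qquad|Y_j|\le2V_{\max}.$$

For each unconditioned particle, $\mathbb Ew_j=1$, and Bayes' rule gives $\mathbb E[w_jY_j]=0$. By Hoeffding's inequality, except with probability $3e^{-\Lambda}$,

$$\Big|\sum_jw_jY_j\Big|\le2d_\infty V_{\max}\big(\sqrt{2n\Lambda}+D\big),\qquad\sum_jw_j\ge n-D-d_\infty\sqrt{n\Lambda/2}.$$

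If $d_\infty\sqrt{\Lambda/n}>1/4$, then $\alpha>2V_{\max}$ and the claim is trivial. Otherwise $D\le\Lambda\le\sqrt{n\Lambda}/4\le n/16$. The second sum is then at least $n/2$, and the ratio is at most $\alpha$. A union bound over labels proves Lemma 3.

*Step 3: Overestimation.* On the event of Lemma 3, every sampled action satisfies

$$\Big|\hat Q_d(a)-Q_d^\star(b,a)-\gamma\sum_j\bar w_j\big(\hat V_{d+1}-V_{d+1}^\star\big)(\text{child }j)\Big|\le\alpha. \tag{7}$$

Backward induction gives $\hat Q(a)\le Q^\star(a)+D\alpha$ for every sampled root action.

*Step 4: Underestimation.* At each node $\xi$, select the global draw with the largest exact $Q$-value, and let $g(\xi)$ be its suboptimality. Apply (7) to the selected action at the root, then to the selected actions at its children, and so on. This gives

$$V^\star-\hat V\le D\alpha+\sum_\xi\pi(\xi)g(\xi).$$

Here $\pi(\xi)$ is the product of the normalized weights along the path to $\xi$ if that path uses only selected actions, and is zero otherwise. These numbers sum to one at each depth.

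The global draws at a node depend only on that node's seed, while its belief and path weights are fixed before it is entered. Hence the seed of $\xi$ is independent of the pair consisting of its belief and $\pi(\xi)$.

For $r\le1$, each step is a global draw within $\ell_\infty$-distance $r$ of $a^\star$ with probability at least $\omega r^m$. By (A3), the conditional mean of $g(\xi)$ is at most

$$L\sqrt m\int_0^\infty e^{-\omega Tr^m}\,dr\le L\sqrt m\,(\omega T)^{-1/m}=:\eta .$$

So $\mathbb E\sum_\xi\pi(\xi)g(\xi)\le D\eta$.

Finally, Step 3 gives $V^\star-Q^\star(\hat a)\le V^\star-\hat V+D\alpha$. Including the failure event of Lemma 3, the value error and the regret are each at most $D\eta+2D\alpha+2V_{\max}/n$. Since $\Lambda=O(D(T+\log n))$ in general, and $\Lambda=O(D\log(Tn))$ for $\omega=1$, Theorem 3 follows. ∎

### E. Proofs of the Corollaries

*Corollary 1.* Sufficiency follows from Theorem 3, and the statement for $m=1$ follows from Theorem 1. For general $m$, suppose that $T\ge\delta_0n$ along a subsequence, with $\delta_0>0$.

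Apply Theorem 2 to the first $\lceil\delta_0n\rceil$ evaluations, with $K=\lfloor\delta_1n\rfloor$. By Lemma 2, (3) holds for large $n$ if $\delta_1>0$ is small enough. Later evaluations can only increase $\hat V$. The worst-case value error is therefore at least $\sqrt{\delta_1}/32-o(1)$ along the subsequence. ∎

*Corollary 2.* Both upper bounds follow from Theorem 3 with $T=\lceil C\epsilon^{-m}\rceil$.

For the lower bounds, suppose that $(T,n)$ achieves error $\epsilon$ throughout $\mathcal P_m$. A reward equal to a fair sign, independent of the action, gives value error at least $1/\sqrt{3n}$. So $n\ge\epsilon^{-2}/3$ for every $\omega$.

Next take $R(s,a)=\max\{0,4\epsilon-|a-y|\}$. Until it sees a positive value, VOO behaves as it does on the zero function. Averaging over $y\in A$, there is a $y$ for which it sees one with probability at most $T(8\epsilon)^m$. Seeing none costs $4\epsilon$, so

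$$T\ge T_0:=\big\lceil\tfrac34(8\epsilon)^{-m}\big\rceil .$$

Now let $\omega<1$. For $m=1$, Theorem 1 gives $n\ge cT_0\epsilon^{-2}$. For general $m$, we may assume $n\le\epsilon^{-m-2}$. Apply Theorem 2 to the first $T_0$ evaluations, with

$$K=\min\big\{n,\lfloor cT_0/\log(1/\epsilon)\rfloor\big\}.$$

For small $c$ and $\epsilon$, we have $K\ge320$, and (3) holds by Lemma 2. Thus $\epsilon\ge\frac1{32}\sqrt{K/n}$. This excludes $K=n$ and gives $n\ge K/(32\epsilon)^2$, as required. ∎

*Corollary 3.* Draw $s$ as in (2). The first action $a$ earns $-(a-\frac12)^2$. A deterministic transition keeps $s$ and stores $a$, and the observation is an independent uniform point of $[0,1]$. The second action $a'$ earns $aR(s,a')$. Then $Q_1^\star\equiv0$ and $Q^\star(a)=-(a-\frac12)^2$, so the POMDP is admissible with $L=R_{\max}=d_\infty=1$.

All weights remain equal, and multiplying rewards by $a>0$ does not change VOO's comparisons. Hence

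$$\hat Q(a_i)=-(a_i-\tfrac12)^2+\gamma a_i\bar Z_i ,$$

where, given the root particles, $\bar Z_i$ is an average of $n$ independent copies of the estimate in Theorem 1. Let $\mu\in[-1,1]$ be their conditional mean. Since $\log T=o(n)$, Hoeffding's inequality gives $\max_i|\bar Z_i-\mu|\to0$ in probability.

The global draws become dense in $[0,1]$. The parabola $-(a-\frac12)^2+\gamma a\mu$ peaks at $(1+\gamma\mu)/2$, so $\hat a-(1+\gamma\mu)/2\to0$ in probability. The regret is therefore

$$\mathbb E(\hat a-\tfrac12)^2\ge\frac{\gamma^2}4(\mathbb E\mu)^2-o(1).$$

By Theorem 1, $\liminf\mathbb E\mu>0$. ∎
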